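\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Dcx}{D_{\mathrm{cx}}}
\newcommand{\step}[1]{\par\vspace{4mm}\textit{Step #1:}}

\title{The Mean Volatility Bound in\\ Distribution-Constrained Optimal Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when optimally stopping a Brownian motion at a time with prescribed law is at least as good as stopping at the mean of that law, an ordering which Bayraktar and Miller observed numerically for call options. Suppose the law has finitely many atoms $0<t_1<\cdots<t_r$, mean $m$, and width $h=t_r-t_1$. For calls, the ordering holds whenever $t_r\le 5t_1$, and the constant $5$ is optimal. It holds for all convex Lipschitz payoffs exactly when some admissible stopping time leaves the Brownian motion Gaussian. We show that this property is governed by an explicit, translation-invariant, Diophantine quantity $B\in[0,\infty]$. It fails if $m<B$ and holds if $m\ge B+Ch$, where $C$ depends only on the smallest weight. In particular, it fails for every two-atom law. Nevertheless, the shortfall for a $1$-Lipschitz payoff never exceeds a universal multiple of $\sqrt m\,e^{-4\pi m/h}$, and two-atom laws with fixed weights attain this order as $m/h\to\infty$.
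\end{abstract}

\section{Introduction}

In this paper we examine a natural lower bound for the value of stopping a Brownian motion $W$ at a time $\tau$ whose law $\mu$ is prescribed. Bayraktar and Miller \cite{BM} characterized this value, for $\mu$ with finitely many atoms, through a sequence of stochastic control problems. They also identified it with a model-free superhedging price under an outlook $\mu$ on quadratic variation. Later work has provided dynamic programming for general laws (e.g.\ \cite{Kallblad}) and barrier descriptions of optimal stopping times (e.g.\ \cite{BEES,DengHuang,DengZhang}). These descriptions are implicit, so it is useful to compare the value with something explicit.

The benchmark used in \cite[Section 3.3]{BM} is the ``mean volatility'' value, which is obtained by stopping at the mean $m$ of $\mu$. For a call payoff $f$ and two particular laws, the authors expect and numerically observe that
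\begin{equation}\label{Eqn:Bound}
\sup_{\tau\sim\mu}\E\left[f(W_\tau)\right]\ge\E\left[f(W_m)\right].
\end{equation}
This is not a comparison of admissible sets, because the constant time $m$ does not have law $\mu$. Nor does it follow by choosing $\tau$ independently of $W$, which gives the opposite inequality for an at-the-money call. Our aim is to find out how far \eqref{Eqn:Bound} extends.

The answer depends on the arithmetic of $\mu$. Inequality \eqref{Eqn:Bound} holds for all convex Lipschitz payoffs if and only if $W_\tau\sim N(0,m)$ for some $\tau\sim\mu$. We call such a law \emph{flat}, since it is compatible with a flat implied volatility smile. For each finitely supported $\mu$ of width $h$, we define a quantity $B$ which measures how close the atoms come to a lattice that the mean avoids. We prove that flatness requires $m\ge B$, and that it follows from $m\ge B+Ch$, with $C$ depending only on the smallest weight. For example, let $N\ge2$ be an integer and consider
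\[\mu=\tfrac13\left(\delta_t+\delta_{t+1}+\delta_{t+N}\right).\]
If $N\not\equiv2\pmod 3$, this law is not flat for any $t$. If $N\equiv2\pmod3$, it becomes flat as $t$ crosses a threshold equal to $\pi^{-1}N\log N+O(N)$. For three atoms with fixed weights and fixed width, a sufficiently long delay makes the law flat for almost every position of the middle atom, whereas for a dense $G_\delta$ set of positions no delay does.

We then measure the failure of \eqref{Eqn:Bound}. For $1$-Lipschitz payoffs it is at most a universal multiple of $\sqrt m\,e^{-4\pi m/h}$, whatever the number of atoms. We construct payoffs which attain this order for two-atom laws when $m/h$ is large, and convex payoffs which attain it up to a factor $h/m$. The obstruction is therefore invisible at every order of an expansion in the relative width $h/m$. Calls do not detect it at all: they satisfy \eqref{Eqn:Bound} at every strike provided the last atom is at most five times the first, and five cannot be increased.

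Flatness is a Skorokhod embedding problem (see \cite{Obloj}) in which the laws of both the time and the position are given. The closest earlier results concern the existence of non-constant bounded stopping times with $W_\tau$ Gaussian. Such times were constructed by de Meyer, Roynette, Vallois and Yor \cite{DRVY} in answer to a question of Tortrat, and by Kleptsyn and Kurtzmann \cite{KK} in their counterexample to the Cantelli conjecture. Conditions which force the time to be constant appear in \cite{Tudor}. The law of $\tau$ is not prescribed in these works, and we know of no earlier criterion for which laws can occur.

The main mathematical difficulty is the construction showing that the obstruction is sharp. The Fourier transform turns the embedding into a division problem for entire functions of exponential type. Such problems are classical (e.g.\ \cite{Hormander}), as is the device of interpolating at the zeros of one generator. Here, however, the solutions must be transforms of \emph{non-negative} functions. We achieve this by interpolating with heat kernels of complex variance, placed almost as far from the real axis as Gaussian domination permits.

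The paper is organized in the following way. In Section~\ref{Section:Main}, we reduce \eqref{Eqn:Bound} to flatness, locate the threshold in Theorem~\ref{Thm:Threshold}, and find the size of the failure in Theorem~\ref{Thm:Size}. The key construction is Lemma~\ref{Lem:Construction}. In Section~\ref{Section:Application}, we return to superhedging, treat call options in Theorem~\ref{Thm:Calls}, and revisit the examples of \cite{BM}. The longer proofs are collected in Appendices~\ref{App:Construction}--\ref{App:Calls}.

\section{Main Results}\label{Section:Main}

\subsection{Problem formulation}

Let $W$ be a standard Brownian motion with $W_0=0$. Stopping times refer to its augmented natural filtration $\{\mathcal F_t\}_{t\ge0}$. Throughout, the target law has the form
\[\mu=\sum_{k=1}^r p_k\delta_{t_k},\qquad r\ge2,\quad 0<t_1<\cdots<t_r,\quad p_k>0,\quad\sum_{k=1}^rp_k=1,\]
and we write
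\[m:=\sum_{k=1}^rp_kt_k,\qquad h:=t_r-t_1,\qquad p_*:=\min_kp_k.\]
For a Lipschitz payoff $f:\R\to\R$, the value of the problem is
\[V_\mu(f):=\sup_{\tau\sim\mu}\E\left[f(W_\tau)\right].\]
A non-zero starting point can be absorbed into $f$. We quantify the failure of \eqref{Eqn:Bound} by
\[D(\mu):=\sup\left\{\E\left[f(W_m)\right]-V_\mu(f)\mid f\text{ is $1$-Lipschitz}\right\},\]
and we denote by $\Dcx(\mu)$ the same supremum over convex $1$-Lipschitz payoffs. Then $0\le\Dcx\le D$.

\begin{defn}
The law $\mu$ is \emph{flat} if there is a stopping time $\tau\sim\mu$ with $W_\tau\sim N(0,m)$.
\end{defn}

By Brownian scaling, multiplying all atoms by $c>0$ preserves flatness and multiplies $D$ and $\Dcx$ by $\sqrt c$. Flatness is also preserved by translating $\mu$ to the right by $T>0$, since we may wait until time $T$ and apply the same rule to the subsequent increments.

We write $g_v(x):=(2\pi v)^{-1/2}e^{-x^2/(2v)}$ for the heat kernel and $P_uq:=g_u*q$ for the heat semigroup, with $P_0q:=q$. We also fix the constant $\kappa:=\sqrt{2\pi}$.

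\subsection{Reduction to a Gaussian embedding}

We begin by describing the attainable laws of $W_\tau$. A \emph{survival sequence} for $\mu$ is a sequence of non-negative functions $\rho_1,\ldots,\rho_{r-1}\in L^1(\R)$ such that
\[\rho_1\le g_{t_1},\qquad\rho_k\le P_{t_k-t_{k-1}}\rho_{k-1}\ \text{ for }k\ge2,\qquad\int\rho_k=p_{k+1}+\cdots+p_r.\]
The use of a Brownian bridge as a source of randomness in the next proof is taken from \cite{BM}.

\begin{lem}\label{Lem:Survival}
The laws of $W_\tau$ with $\tau\sim\mu$ are exactly those with a density of the form
\begin{equation}\label{Eqn:Density}
g_{t_1}+\sum_{k=1}^{r-1}\left(P_{t_{k+1}-t_k}\rho_k-\rho_k\right),
\end{equation}
where $(\rho_k)$ is a survival sequence for $\mu$. This remains true if some weights vanish.
\end{lem}

\begin{proof}
Given $\tau$, let $\rho_k$ be the density of $W_{t_k}$ on $\{\tau>t_k\}$, so that $\rho_r=0$. By the Markov property, the density of $W_{t_k}$ on $\{\tau\ge t_k\}$ is $\bar\rho_k:=P_{t_k-t_{k-1}}\rho_{k-1}$, where $\bar\rho_1:=g_{t_1}$. Hence $(\rho_k)$ is a survival sequence, and $W_\tau$ has density $\sum_k(\bar\rho_k-\rho_k)$, which is \eqref{Eqn:Density}.

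Conversely, let a survival sequence be given. The bridge $(W_s-sW_{t_1}/t_1)_{s\le t_1}$ is $\mathcal F_{t_1}$-measurable and independent of $(W_t)_{t\ge t_1}$. From it we can generate independent uniform variables $U_1,\ldots,U_{r-1}$. Stop at the first $t_k$ for which $U_k\bar\rho_k(W_{t_k})\ge\rho_k(W_{t_k})$, or at $t_r$ if there is none. By induction, $W_{t_k}$ has density $\rho_k$ on $\{\tau>t_k\}$.
\end{proof}

This allows us to reduce several estimates to the case of two atoms.

\begin{cor}\label{Cor:Mixture}
We can write $\mu$ as a finite convex combination $\sum_j\alpha_j\mu^j$ of laws with mean $m$, each carried by at most two of the atoms of $\mu$. For any $\tau_j\sim\mu^j$, there is $\tau\sim\mu$ with $\operatorname{Law}(W_\tau)=\sum_j\alpha_j\operatorname{Law}(W_{\tau_j})$.
\end{cor}

\begin{proof}
The laws on $\{t_1,\ldots,t_r\}$ with mean $m$ form a polytope whose vertices have at most two non-zero weights. The second claim holds because \eqref{Eqn:Density} and the conditions defining a survival sequence are affine.
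\end{proof}

For $L>0$, let $\psi_L(x):=\frac12x^2-\frac12\left((|x|-L)^+\right)^2$. This function is convex and $L$-Lipschitz, and $\psi_L''=1$ on $(-L,L)$. Since $\E[W_\tau^2]=m$ for every $\tau\sim\mu$, we have
\begin{equation}\label{Eqn:Convexify}
\E\left[(\varphi+A\psi_L)(W_m)\right]-V_\mu(\varphi+A\psi_L)\ge\E\left[\varphi(W_m)\right]-V_\mu(\varphi)-Am\,e^{-L^2/(2m)}
\end{equation}
for all Lipschitz $\varphi$ and $A\ge0$. Here we used $g_m(L+y)\le e^{-L^2/(2m)}g_m(y)$ for $y\ge0$. Thus a smooth, compactly supported payoff can be made convex at little cost.

\begin{prop}\label{Prop:Equivalence}
The law $\mu$ is flat if and only if \eqref{Eqn:Bound} holds for all convex Lipschitz payoffs. In that case it holds for all Lipschitz payoffs.
\end{prop}

\begin{proof}
Flatness clearly gives $D(\mu)=0$. Suppose that $\mu$ is not flat. Survival sequences form a closed convex subset of $(L^1)^{r-1}$ and satisfy $0\le\rho_k\le g_{t_k}$, so this subset is weakly compact. The densities \eqref{Eqn:Density} therefore form a convex set which is compact for the Hausdorff topology $\sigma(L^1,C_c^\infty)$. Separating it from $g_m$, we find $\varphi\in C_c^\infty$ with $V_\mu(\varphi)<\E[\varphi(W_m)]$. Let $A:=\|\varphi''\|_\infty$. For large $L$, the payoff $\varphi+A\psi_L$ is convex and, by \eqref{Eqn:Convexify}, violates \eqref{Eqn:Bound}.
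\end{proof}

\subsection{An arithmetic threshold}

We now introduce the quantity which governs flatness.

\begin{defn}
Let $B(\mu)$ be the smallest $B\ge0$ such that
\begin{equation}\label{Eqn:B}
\left|\sin\frac{\pi n(m-t_1)}{h}\right|\le e^{\pi nB/h}\max_{1\le k\le r}\left|\sin\frac{\pi n(t_k-t_1)}{h}\right|\qquad\text{for all integers }n\ge1.
\end{equation}
If there is no such number, let $B(\mu):=\infty$.
\end{defn}

The maximum in \eqref{Eqn:B} is small when all atoms are near the lattice $t_1+(h/n)\Z$, and the inequality then asks that the mean be near it too. Note that $B$ is unchanged by translations of $\mu$ and scales linearly with time.

\begin{lem}[Obstruction]\label{Lem:Obstruction}
If $\mu$ is flat, then $m\ge B(\mu)$.
\end{lem}

\begin{proof}
Let $\tau\sim\mu$ with $W_\tau\sim N(0,m)$. Set $y:=2\pi n/h$ and $\lambda:=(1+i)\sqrt y$, so that $\lambda^2/2=iy$. We have $\E[e^{\lambda W_\tau}]=e^{iym}$, while optional stopping gives $\E[e^{\lambda W_\tau-iy\tau}]=1$. Hence
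\begin{equation}\label{Eqn:Wald}
e^{iym}-e^{iyt_1}=\E\left[e^{\lambda W_\tau}\left(1-e^{-iy(\tau-t_1)}\right)\right].
\end{equation}
Because $\E|e^{\lambda W_\tau}|=e^{ym/2}=e^{\pi nm/h}$, taking absolute values yields \eqref{Eqn:B} with $B=m$.
\end{proof}

This argument uses only a sequence of exponential martingales and the triangle inequality. The following converse shows that it loses only an additive multiple of $h$. It is the central step of the paper.

\begin{lem}[Construction]\label{Lem:Construction}
There exists $C>0$, depending only on $p_*$, such that if $t_1\ge B(\mu)+Ch$, then there are non-negative functions $q_1,\ldots,q_r$ with
\begin{equation}\label{Eqn:Splitting}
\int q_k=p_k,\qquad\sum_{k=1}^rq_k=g_{t_1},\qquad\sum_{k=1}^rP_{t_k-t_1}q_k=g_m.
\end{equation}
\end{lem}

\begin{proof}
The construction is given in Appendix~\ref{App:Construction}.
\end{proof}

Combining the two lemmas gives our main result.

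\begin{thm}\label{Thm:Threshold}
There exists $C>0$, depending only on the smallest weight $p_*$, for which the following hold.
\begin{enumerate}
\item If $m<B(\mu)$, then $\mu$ is not flat, and \eqref{Eqn:Bound} fails for some convex Lipschitz payoff.
\item If $m\ge B(\mu)+Ch$, then $\mu$ is flat, and \eqref{Eqn:Bound} holds for every Lipschitz payoff.
\end{enumerate}
In particular, if $B(\mu)<\infty$ then all sufficiently late translates of $\mu$ are flat, and if $B(\mu)=\infty$ then no translate is flat.
\end{thm}

\begin{proof}
The first claim follows from Lemma~\ref{Lem:Obstruction} and Proposition~\ref{Prop:Equivalence}. For the second, increase the constant of Lemma~\ref{Lem:Construction} by one and use $t_1\ge m-h$. The functions $\rho_k:=P_{t_k-t_1}(q_{k+1}+\cdots+q_r)$ form a survival sequence, for which \eqref{Eqn:Density} equals $\sum_kP_{t_k-t_1}q_k=g_m$.
\end{proof}

\begin{remark}
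The theorem does not decide flatness when $B(\mu)\le m<B(\mu)+Ch$. Some dependence of $C$ on the weights is unavoidable. Place weights $\frac{1-\epsilon}2,\epsilon,\frac{1-\epsilon}2$ on $t,t+\frac12,t+1$, so that $B(\mu)=0$. If this law is flat, then \eqref{Eqn:Wald} with $n=1$ and the Cauchy--Schwarz inequality give $1\le e^{2\pi m}\sqrt\epsilon$.
\end{remark}

We record some cases in which the dichotomy can be read off directly.

\begin{cor}\label{Cor:Arithmetic}
\begin{enumerate}
\item Suppose the differences $t_k-t_1$ generate a lattice $\ell\Z$. Then $\mu$ has a flat translate if and only if $m-t_1\in\ell\Z$. In particular, no two-atom law is flat.
\item If some $(t_k-t_1)/h$ is irrational and not a Liouville number, then $\mu$ has a flat translate, whatever the weights.
\item Let $r=3$, and fix $t_1$, $t_3$, and the weights. The set of $t_2\in(t_1,t_3)$ for which $\mu$ has a flat translate has full Lebesgue measure, but its complement contains a dense $G_\delta$ set.
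\end{enumerate}
\end{cor}

\begin{proof}
For the first claim, write $h=N\ell$. The maximum in \eqref{Eqn:B} is $N$-periodic in $n$ and vanishes exactly when $N$ divides $n$. So $B(\mu)<\infty$ if and only if the left-hand side vanishes for these $n$, that is, $m-t_1\in\ell\Z$. In the second case, the maximum is at least $cn^{-d}$ for some $c,d>0$, so $B(\mu)<\infty$. This also gives the statement about full measure.

For the remaining statement, put $u:=(t_2-t_1)/h$, so that $(m-t_1)/h=p_2u+p_3$. For each $M\in\mathbb N$, the set of $u\in(0,1)$ for which \eqref{Eqn:B} fails with $B=M$ is open. It contains $u=j/n$ whenever $p_2j+p_3n\notin\Z$. Since $0<p_2<1$, this condition holds for at least one of any two consecutive values of $j$. The set is therefore dense, and we intersect over $M$.
\end{proof}

The precision of Theorem~\ref{Thm:Threshold} is visible in the example from the introduction.

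\begin{cor}
Let $N\ge2$ be an integer and let $\mu$ be uniform on $\{t,t+1,t+N\}$, where $t>0$. If $N\not\equiv2\pmod3$, then $\mu$ is never flat. If $N\equiv2\pmod3$, then there is a number
\[T_N=\frac{N\log N}{\pi}+O(N)\]
such that $\mu$ is flat for $t>T_N$ and is not flat for $t<T_N$.
\end{cor}

\begin{proof}
Here $h=N$ and $m-t=(N+1)/3$, so the first claim follows from Corollary~\ref{Cor:Arithmetic}. Suppose $N\equiv2\pmod3$. If $N$ divides $n$, both sides of \eqref{Eqn:B} vanish. Otherwise, the maximum is at least $2/N$. For $n=1$, the left-hand side is at least $\sqrt3/2$ and the maximum is at most $\pi/N$. Hence
\[\frac N\pi\log\frac{\sqrt3N}{2\pi}\le B(\mu)\le\frac N\pi\log\frac N2.\]
We conclude by Theorem~\ref{Thm:Threshold} with $p_*=1/3$ and the monotonicity of flatness in $t$.
\end{proof}

\subsection{The size of the failure}

Although two-atom laws are never flat, narrow ones are very nearly so. The next two lemmas determine how nearly. In both, we take $\mu=(1-p)\delta_a+p\,\delta_{a+1}$, so that $h=1$ and $m=a+p$.

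\begin{lem}[Approximate Embedding]\label{Lem:Upper}
There is a universal constant $C$ such that, for all $a>0$ and $p\in(0,1)$, some $\tau\sim\mu$ satisfies
\[\left|\E\left[f(W_\tau)\right]-\E\left[f(W_m)\right]\right|\le C\sqrt m\,e^{-4\pi m}\]
for every $1$-Lipschitz function $f$.
\end{lem}

\begin{proof}
This is proved in Appendix~\ref{App:Upper}.
\end{proof}

\begin{lem}[Extremal Payoffs]\label{Lem:Lower}
There is a universal constant $c>0$ such that, for each $p\in(0,1)$ and all $m\ge m_0(p)$,
\[D(\mu)\ge c\sin^2(\pi p)\,m^{1/2}e^{-4\pi m},\qquad\Dcx(\mu)\ge c\sin^2(\pi p)\,m^{-1/2}e^{-4\pi m}.\]
\end{lem}

\begin{proof}
This is proved in Appendix~\ref{App:Lower}.
\end{proof}

\begin{thm}\label{Thm:Size}
There are universal constants $c,C>0$ with the following properties. For every finitely supported $\mu$,
\[\Dcx(\mu)\le D(\mu)\le C\sqrt m\,e^{-4\pi m/h},\]
and a single stopping time $\tau\sim\mu$ achieves this accuracy for all $1$-Lipschitz payoffs. If $\mu$ has two atoms, with weights $1-p$ and $p$, and $m/h\ge m_0(p)$, then
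\[D(\mu)\ge c\sin^2(\pi p)\sqrt m\,e^{-4\pi m/h},\qquad\Dcx(\mu)\ge c\sin^2(\pi p)\frac h{\sqrt m}\,e^{-4\pi m/h}.\]
\end{thm}

\begin{proof}
For two atoms, rescale Lemmas~\ref{Lem:Upper} and~\ref{Lem:Lower}. In general, each law in Corollary~\ref{Cor:Mixture} is either $\delta_m$ or a two-atom law with mean $m$ and width at most $h$. The upper bound is increasing in the width, so it passes to the mixture.
\end{proof}

For Lipschitz payoffs this gives the worst-case order exactly as $m/h\to\infty$. For convex payoffs it gives the constant $4\pi$ in the exponent, but leaves a factor $m/h$ between the two bounds.

\section{Application to Superhedging}\label{Section:Application}

\subsection{Volatility outlooks and flat smiles}

Following the time-change argument of \cite{BonnansTan}, it is shown in \cite[Section 3.2]{BM} that $V_\mu(f)$ is the largest price of the claim $f(X_T)$ among continuous martingale models with $X_0=0$ and $\langle X\rangle_T\sim\mu$. The right-hand side of \eqref{Eqn:Bound} is the Bachelier price with total variance $m$.

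The laws of $X_T$ for such martingales are exactly those in Lemma~\ref{Lem:Survival}. Indeed, the first half of its proof applies in any filtration for which $W$ is a Brownian motion, and hence to the Dambis--Dubins--Schwarz representation of $X$. In the other direction, take $X_t:=W_{\tau\wedge(t/(T-t))}$. Thus $\mu$ is flat precisely when a model consistent with the outlook has constant Bachelier implied volatility across strikes at maturity $T$. Theorem~\ref{Thm:Threshold} says that an exactly flat smile places arithmetic restrictions on the outlook. Theorem~\ref{Thm:Size} says that these restrictions disappear if prices may be missed by $C\sqrt m\,e^{-4\pi m/h}$.

\subsection{Call options}

The payoffs which detect the arithmetic obstruction have oscillating second derivatives. For a single call, the range of validity of \eqref{Eqn:Bound} is much simpler.

\begin{thm}\label{Thm:Calls}
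If $t_r\le5t_1$, then
\[\sup_{\tau\sim\mu}\E\left[(x+W_\tau)^+\right]\ge\E\left[(x+W_m)^+\right]\]
for every $x\in\R$. Conversely, if $t_2>5t_1$, the inequality fails at $x=0$ for $\mu=(1-p)\delta_{t_1}+p\,\delta_{t_2}$ and all sufficiently small $p>0$.
\end{thm}

\begin{proof}
This is proved in Appendix~\ref{App:Calls}.
\end{proof}

There is no conflict with Theorem~\ref{Thm:Threshold}. Convex payoffs are mixtures of calls up to affine terms, but $V_\mu$ is only sublinear, and different strikes use different stopping times.

\subsection{The examples of Bayraktar and Miller}

The two outlooks considered in \cite[Section 3.3]{BM} are
\[\mu_2=\tfrac12\delta_{10}+\tfrac12\delta_{20},\qquad\mu_3=\tfrac9{20}\delta_{10}+\tfrac9{20}\delta_{20}+\tfrac1{10}\delta_{100}.\]
Theorem~\ref{Thm:Calls} proves the expected lower bound for calls under $\mu_2$. The law $\mu_3$ lies outside its range, and we do not prove the call inequality for it.

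In both examples the differences of the atoms generate $10\Z$, while the means are $15$ and $23.5$. By Corollary~\ref{Cor:Arithmetic}, each outlook therefore admits a convex Lipschitz claim whose superhedging price is strictly below its mean volatility price. The same is true after adding any constant to the quadratic variation. For $\mu_2$, the exponential factor in Theorem~\ref{Thm:Size} is already $e^{-6\pi}<10^{-8}$.

\appendix

\section{Proof of Lemma~\ref{Lem:Construction}}\label{App:Construction}

For $q\in L^1(\R)$ and $\lambda\in i\R$, we call $\int e^{\lambda x}q(x)\,dx$ the transform of $q$. We always write $z:=\lambda^2/2$. The transform of $g_v$ is $e^{vz}$, also for complex $v$ with $\re v>0$, and $P_u$ multiplies transforms by $e^{uz}$.

The idea is to start from a solution of the transformed equations which is positive for $z\ge0$ but has poles. We cancel each pole using an interior atom, which requires dividing by the maximum in \eqref{Eqn:B}. The large coefficients that result are offset by using heat kernels whose variance has imaginary part close to $\pm t_1/2$.

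\begin{proof}
By scaling, we take $h=1$. Write $a:=t_1$, $u_k:=t_k-a\in[0,1]$, $\theta:=m-a\in(0,1)$, and $B:=B(\mu)<\infty$. Let $I:=\{2,\ldots,r-1\}$, which is non-empty by \eqref{Eqn:B} with $n=1$. Put $F_u(z):=e^{uz}-1$. If $q_k$ has transform $e^{az}Q_k(z)$, then \eqref{Eqn:Splitting} is equivalent to
\begin{equation}\label{Eqn:Q}
Q_k(0)=p_k,\qquad\sum_{k=1}^rQ_k=1,\qquad\sum_{k=2}^rF_{u_k}Q_k=F_\theta.
\end{equation}

\step{1} We first give a criterion for positivity. Let $\Gamma$ be an entire function which is real on $\R$ and satisfies
\[\Gamma(X)\ge c>0,\qquad|\Gamma(X+iY)|\le Ae^{AY^2}\qquad\text{for all }X,Y\in\R.\]
We claim that, for $t\ge t_0(A,c)$, the function $e^{t\lambda^2/2}\Gamma(\lambda)$ is the transform of an integrable function $q\ge\frac c2g_t$.

Indeed, for $t>2A$ we may move the line of integration to $\re\lambda=x/t$ and obtain
\[q(x):=\frac1{2\pi i}\int_{i\R}e^{t\lambda^2/2-\lambda x}\Gamma(\lambda)\,d\lambda=g_t(x)\,\E\left[\Gamma\left(\frac xt+\frac{iZ}{\sqrt t}\right)\right],\]
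where $Z$ is standard normal. This function is real, continuous and integrable, and has the required transform by Fourier inversion. Cauchy's estimate gives $|\Gamma'(X+iY)|\le Ae^{A(|Y|+1)^2}$. Therefore
\[\left|\frac{q(x)}{g_t(x)}-\Gamma\left(\frac xt\right)\right|\le\frac A{\sqrt t}\,\E\left[|Z|\,e^{A(|Z|/\sqrt t+1)^2}\right],\]
and the right-hand side tends to zero as $t\to\infty$.

\step{2} Let $R_u:=F_u/F_1$. A meromorphic solution of \eqref{Eqn:Q} is given by
\[Q_k^0:=p_ke^{-z}\ \ (k\in I),\qquad Q_r^0:=R_\theta-e^{-z}\sum_{k\in I}p_kR_{u_k},\qquad Q_1^0:=1-R_\theta-e^{-z}\sum_{k\in I}p_k(1-R_{u_k}).\]
For $z>0$ and $u\in[0,1]$, convexity of $u\mapsto e^{\pm uz}$ gives
\[ue^{-(1-u)z}\le R_u(z)\le u,\qquad 1-R_u(z)=\frac{1-e^{-(1-u)z}}{1-e^{-z}}\le\frac{(1-u)z}{1-e^{-z}}\le(1-u)e^z.\]
Since $\sum_Ip_ku_k=\theta-p_r$ and $\sum_Ip_k(1-u_k)=1-\theta-p_1$, it follows that
\begin{equation}\label{Eqn:RealPositivity}
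Q_1^0(z)\ge p_1,\qquad e^{(1-\theta)z}Q_r^0(z)\ge p_r\qquad\text{for }z\ge0.
\end{equation}
The poles of $Q_r^0$ are simple and lie among the points $z_n:=2\pi in$ with $n\ne0$. The residues are
\[b_n:=F_\theta(z_n)-\sum_{k\in I}p_kF_{u_k}(z_n),\qquad|b_n|\le4,\]
and $Q_1^0$ has the opposite residues. All sums over $n$ below run over $\Z\setminus\{0\}$.

\step{3} We next remove the poles, giving up \eqref{Eqn:Q} for the moment. For $s>0$, define
\[\omega_n:=1+i\operatorname{sgn}(n),\qquad E_{n,s}(z):=e^{-s\omega_n(z-z_n)}.\]
Then $E_{n,s}(z_n)=1$, and
\begin{equation}\label{Eqn:E}
\left|e^{s\omega_nz_n}\right|=e^{-2\pi s|n|},\qquad|E_{n,s}(z)|\le e^{-2\pi s|n|}e^{-s\re z+s|\im z|}.
\end{equation}
Fix $s_0\ge4$, depending only on $p_*$, such that $\sum_ne^{-2\pi s_0|n|}\le p_*/100$. Set
\[H(z):=\sum_nb_n\frac{E_{n,s_0}(z)}{z-z_n},\qquad Q_1^1:=Q_1^0+H,\qquad Q_r^1:=Q_r^0-H,\qquad Q_k^1:=Q_k^0\ \ (k\in I).\]
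Each $Q_k^1$ is entire. It is also real on $\R$, because the terms with indices $n$ and $-n$ are conjugate there.

We apply Step 1 to $\Gamma_1(\lambda):=Q_1^1(z)$ and $\Gamma_r(\lambda):=e^{(1-\theta)z}Q_r^1(z)$. For $z\ge0$ we have $|z-z_n|\ge2\pi$, so \eqref{Eqn:E} gives $e^z|H(z)|\le p_*/100$. By \eqref{Eqn:RealPositivity}, both functions are at least $p_*/2$ for real $\lambda$.

To bound their growth, write $\lambda=X+iY$. Then
\[\re z=\tfrac12(X^2-Y^2),\qquad\im z=XY,\qquad Y^2=|z|-\re z.\]
Suppose first that $z$ is at distance at least one from $2\pi i\Z$. There $|e^z-1|\ge c\max(1,e^{\re z})$ for a universal $c>0$. Consequently, $|Q_1^0|$ and $|e^{(1-\theta)z}Q_r^0|$ are bounded by a universal multiple of $\max(1,e^{-\re z})\le e^{Y^2/2}$. By \eqref{Eqn:E}, both $|H|$ and $|e^{(1-\theta)z}H|$ are at most
\[\exp\left(-\frac{s_0-1}2X^2+\frac{s_0}2Y^2+s_0|XY|\right)\le e^{2s_0Y^2}.\]
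On each unit disc of the $z$-plane centered in $2\pi i\Z$, the quantity $Y^2=|z|-\re z$ varies by at most $4$. The maximum principle now gives $|\Gamma_1|+|\Gamma_r|\le Ae^{AY^2}$ everywhere, with $A$ depending only on $s_0$.

Use Step 1 with $t=a$ for $\Gamma_1$ and with $t=a-1+\theta$ for $\Gamma_r$. For $k\in I$, the function $e^{az}Q_k^1$ is the transform of $p_kg_{a-1}$. Moreover, $g_t\ge\frac12g_{a-1}$ for $t\in[a-1,a]$ when $a\ge2$. We conclude that, once $a$ exceeds a constant depending only on $p_*$, each $e^{az}Q_k^1$ is the transform of an integrable function
\begin{equation}\label{Eqn:Margin}
q_k^1\ge\frac{p_*}8\,g_{a-1}.
\end{equation}

\step{4} We now construct an exact solution. For $n\ne0$, choose $k(n)=k(-n)\in I$ maximizing $|F_{u_k}(z_n)|=2|\sin(\pi nu_k)|$, and write $G_n:=F_{u_{k(n)}}$. By \eqref{Eqn:B}, we have $|b_n|\le2e^{\pi|n|B}|G_n(z_n)|$. Hence there are numbers $c_n$ with
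\[c_nG_n(z_n)=b_n,\qquad c_{-n}=\overline{c_n},\qquad|c_n|\le2e^{\pi|n|B}.\]
Put $S:=a/2-2$. We take the constant $C$ in the hypothesis $a\ge B+C$ so large that \eqref{Eqn:Margin} holds, $S\ge s_0$, and
\begin{equation}\label{Eqn:Small}
\sum_n|c_n|e^{-2\pi S|n|}\le2\sum_ne^{-\pi|n|(C-4)}\le\frac{p_*}{100}.
\end{equation}
This choice depends only on $p_*$. Define
\begin{align*}
Q_k(z)&:=Q_k^0(z)+\sum_{n:\,k(n)=k}c_n\frac{F_1(z)E_{n,S}(z)}{z-z_n}\qquad(k\in I),\\
Q_r(z)&:=Q_r^0(z)-\sum_nc_n\frac{G_n(z)E_{n,S}(z)}{z-z_n},
\end{align*}
and $Q_1:=1-Q_2-\cdots-Q_r$. The series converge by \eqref{Eqn:E} and \eqref{Eqn:Small}. They are real on $\R$ and vanish at $z=0$. Their contributions to $\sum_{k\ge2}F_{u_k}Q_k$ cancel term by term, since $u_r=1$. Thus \eqref{Eqn:Q} holds.

\step{5} It remains to compare $Q_k$ with $Q_k^1$. Using $c_nG_n(z_n)=b_n$, we can write
\[Q_r(z)-Q_r^1(z)=\sum_nb_n\frac{E_{n,s_0}(z)-E_{n,S}(z)}{z-z_n}-\sum_nc_nE_{n,S}(z)\frac{G_n(z)-G_n(z_n)}{z-z_n}.\]
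The quotients have the integral representations
\[\frac{E_{n,s_0}(z)-E_{n,S}(z)}{z-z_n}=\omega_n\int_{s_0}^SE_{n,s}(z)\,ds,\qquad\frac{F_w(z)-F_w(z_n)}{z-z_n}=\int_0^we^{uz}e^{(w-u)z_n}\,du.\]
Because $F_1(z_n)=0$, the second formula also applies to the series defining $Q_k$ for $k\in I$. It follows that, for every $k\in\{1,\ldots,r\}$,
\[e^{az}\left(Q_k(z)-Q_k^1(z)\right)=\int e^{vz}\,\xi_k(dv),\]
where $\xi_k$ is a complex measure carried by
\[\left\{v=a+u-s\pm is\mid u\in[0,1],\ s\in[s_0,S]\right\}.\]
By \eqref{Eqn:E} and \eqref{Eqn:Small}, its total variation is at most
\[\sum_n\frac{4\sqrt2}{2\pi|n|}e^{-2\pi s_0|n|}+2\sum_n|c_n|e^{-2\pi S|n|}\le\frac{3p_*}{100}.\]

The key point is that all these variances lie in the disc with diameter $[0,a-1]$. Indeed, $4\le s\le a/2-2$ implies
\[\re v\,(a-1-\re v)=(a+u-s)(s-1-u)\ge(s+4)(s-2)\ge s^2=(\im v)^2.\]
Equivalently, $\re(1/v)\ge1/(a-1)$. Since also $|v|\ge a/2$, we obtain $|g_v|\le\sqrt2\,g_{a-1}$ on $\R$. Therefore
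\[q_k:=q_k^1+\int g_v\,\xi_k(dv)\]
is integrable and has transform $e^{az}Q_k$. This transform is real and even on $i\R$, so $q_k$ is real. Finally, \eqref{Eqn:Margin} gives
\[q_k\ge\left(\frac18-\frac{3\sqrt2}{100}\right)p_*\,g_{a-1}>0.\qedhere\]
\end{proof}

\section{Proof of Lemma~\ref{Lem:Upper}}\label{App:Upper}

With two atoms there is no interior atom with which to cancel the poles. They produce oscillating tails of size $e^{-\kappa|x|}$ in the formal survival density. We show that these tails overtake the Gaussian only near $|x|=2\kappa a$, and we truncate just before they do.

\begin{proof}
Constants in this proof are universal. For any $\tau\sim\mu$, the quantity to be estimated is at most $\E|W_\tau|+\E|W_m|\le2\sqrt m$. We may therefore assume that $a$ is larger than any given universal constant.

\step{1} For a probability measure $\nu$ on $[0,1]$, define
\[\Gamma_\nu(\lambda):=\frac z{e^z-1}\int e^{uz}\,\nu(du),\qquad q_\nu(x):=\frac1{2\pi i}\int_{i\R}e^{a\lambda^2/2-\lambda x}\Gamma_\nu(\lambda)\,d\lambda,\]
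where again $z=\lambda^2/2$. Then $q_\nu$ is a real, even Schwartz function. We claim that, uniformly in $\nu$,
\begin{align}
q_\nu(x)&\ge c\,g_a(x)-Ce^{-\kappa x}1_{\{x\ge\kappa a/2\}}&&\text{for }0\le x\le3\kappa a,\label{Eqn:SaddleLower}\\
|q_\nu(x)|&\le C\left(g_a(x)+e^{-\kappa x}\right)&&\text{for }x\ge0.\label{Eqn:SaddleUpper}
\end{align}

The poles of $\Gamma_\nu$ are simple and lie among the points $\kappa\sqrt n(\pm1\pm i)$ with $n\ge1$. At each of them $|e^{a\lambda^2/2}|=1$. So for $x\ge0$, a pole in the right half-plane with $n\le9$ contributes a residue of modulus at most $Ce^{-\kappa x}$.

Let $X:=x/a\in[0,3\kappa]$. The numbers $\kappa\sqrt n$ with $n\le10$ are more than $2/5$ apart. We can thus choose $s\in\{0,1/10\}$ such that $X+s$ is at distance at least $1/20$ from $\{\kappa\sqrt n\mid n\ge1\}$. Move the contour to
\[\lambda(Y):=X+s\min(|Y|,1)+iY,\qquad Y\in\R,\]
which is justified by the Gaussian decay of the integrand in vertical strips. We cross only poles with $n\le9$, and none if $X<\kappa/2$. All poles have $|\im\lambda|>2$, so the new contour stays at distance at least $1/20$ from them. Along it, $|\Gamma_\nu|\le C(1+Y^2)$, and $|\Gamma_\nu'|\le C$ where $|Y|\le1$. Hence
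\[|\Gamma_\nu(\lambda(Y))-\Gamma_\nu(X)|\le C|Y|(1+|Y|).\]
We also have
\[\left|e^{a\lambda(Y)^2/2-\lambda(Y)x}\right|=e^{-x^2/(2a)}\left|e^{a(\lambda(Y)-X)^2/2}\right|\le e^{-x^2/(2a)}e^{-aY^2/4}.\]
If $\Gamma_\nu$ is replaced by the constant $\Gamma_\nu(X)$, the normalized contour integral equals $\Gamma_\nu(X)g_a(x)$. Consequently,
\[|q_\nu(x)-\Gamma_\nu(X)g_a(x)|\le Ca^{-1/2}g_a(x)+Ce^{-\kappa x}1_{\{x\ge\kappa a/2\}}.\]
On $[0,3\kappa]$, the function $\Gamma_\nu$ lies between two positive universal constants. This proves \eqref{Eqn:SaddleLower}, and \eqref{Eqn:SaddleUpper} for $x\le3\kappa a$.

For $x>3\kappa a$, move the contour to $\re\lambda=3\kappa/2$ instead. We cross the poles with $n=1,2$, and the remaining integral is at most $C\exp(9\kappa^2a/8-3\kappa x/2)\le Ce^{-\kappa x}$. This completes the proof of the claim.

\step{2} Let $x_*:=2\kappa a-\ell$, where $e^{\kappa\ell}=A\sqrt a$ and $A\ge1$ is a constant to be chosen. The ratio
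\[\frac{e^{-\kappa x}}{g_a(x)}=\sqrt{2\pi a}\,\exp\left(\frac{x^2}{2a}-\kappa x\right)\]
is convex in $x$. At $x=\kappa a/2$ it tends to zero as $a\to\infty$, and at $x=x_*$ it equals $\sqrt{2\pi}\,e^{\ell^2/(2a)}/A$. Fix $A$ large, and then take $a$ large. By \eqref{Eqn:SaddleLower}, we obtain $q_\nu\ge0$ on $[-x_*,x_*]$. The same formula shows that $g_a(x_*)\le Ae^{-\kappa x_*}$. Since $x_*\ge\kappa a$ and $2\kappa^2=4\pi$, the bound \eqref{Eqn:SaddleUpper} gives
\begin{equation}\label{Eqn:Tail}
\int_{|x|>x_*}|q_\nu|\le C\left(g_a(x_*)+e^{-\kappa x_*}\right)\le C'\sqrt a\,e^{-4\pi a}=:\epsilon.
\end{equation}

\step{3} Let $\nu_1$ and $\nu_0$ be uniform on $[0,p]$ and $[p,1]$, respectively. The function $\rho^*:=p\,q_{\nu_1}$ has transform $e^{az}(e^{pz}-1)/(e^z-1)$. Comparing transforms, we see that
\[\int\rho^*=p,\qquad g_a-\rho^*=(1-p)\,q_{\nu_0},\qquad g_a+P_1\rho^*-\rho^*=g_m.\]
By Step 2, the truncation $\rho':=\rho^*1_{[-x_*,x_*]}$ satisfies $0\le\rho'\le g_a$ and $\|\rho'-\rho^*\|_{L^1}\le\epsilon$. A convex combination of $\rho'$ with either $0$ or $g_a$ then gives a function $\rho$ with
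\[0\le\rho\le g_a,\qquad\int\rho=p,\qquad\|\rho-\rho^*\|_{L^1}\le2\epsilon.\]
Let $\tau$ be the corresponding stopping time from Lemma~\ref{Lem:Survival}. If $f$ is $1$-Lipschitz, then $|P_1f-f|\le1$, and so
\[\left|\E\left[f(W_\tau)\right]-\E\left[f(W_m)\right]\right|=\left|\int(P_1f-f)(\rho-\rho^*)\right|\le2\epsilon.\]
The result follows from \eqref{Eqn:Tail} because $m-1\le a\le m$.
\end{proof}

\section{Proof of Lemma~\ref{Lem:Lower}}\label{App:Lower}

We use a time-periodic solution of the heat equation. It supplies a payoff whose expectation the stopper cannot influence, but which takes a different value at the mean. We cut this payoff off at essentially the same place as in Appendix~\ref{App:Upper}.

\begin{proof}
\textit{Step 1:} Let $\lambda:=\kappa(1+i)$, so that $\lambda^2/2=2\pi i$, and put $\sigma:=\sin(\pi p)$. Choose $\zeta$ of modulus one such that $\zeta(e^{2\pi im}-e^{2\pi ia})=2\sigma$, and let $\varphi(x):=\re(\zeta e^{\lambda x})$. Since $P_1\varphi=\varphi$, every $\tau\sim\mu$ satisfies $\E[\varphi(W_\tau)]=\E[\varphi(W_a)]$. Thus
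\[\E\left[\varphi(W_m)\right]-\E\left[\varphi(W_\tau)\right]=2\sigma.\]

\step{2} Let $R:=2\kappa m-\ell$, where $e^{\kappa\ell}=\eta\sqrt m$ and $\eta>0$ is chosen below. For $m$ large in terms of $\eta$, we have $m\ge8$ and $3\kappa m/2\le R\le2\kappa m$. If $|t-m|\le1$, then $R/t-\kappa\ge\kappa/3$, and $g_t(R)/g_m(R)$ is bounded by a universal constant. Moreover, $\kappa R-R^2/(2m)=\kappa\ell-\ell^2/(2m)$. Hence
\[\E\left[e^{\kappa|W_t|}1_{\{|W_t|>R\}}\right]\le\frac{2e^{\kappa R}g_t(R)}{R/t-\kappa}\le C_1m^{-1/2}e^{\kappa\ell}=C_1\eta,\]
with $C_1$ universal. We take $\eta:=\sigma/(3C_1)$.

Fix a smooth $\chi:\R\to[0,1]$ which equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Define $\varphi_R(x):=\varphi(x)\chi(|x|-R)$. Applying the last estimate at $t=a$, $t=a+1$, and $t=m$, we find
\[\E\left[\varphi_R(W_m)\right]-V_\mu(\varphi_R)\ge2\sigma-3C_1\eta=\sigma.\]
For a universal $C_2$, both $|\varphi_R'|$ and $|\varphi_R''|$ are at most
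\[A:=C_2e^{\kappa R}=\frac{C_2\,e^{4\pi m}}{\eta\sqrt m}.\]
Therefore $D(\mu)\ge\sigma/A$, which is the first bound.

\step{3} Let $L:=3\kappa m\ge R+1$. The payoff $\varphi_R+A\psi_L$ is convex and has Lipschitz constant at most $A(1+L)$. The last term of \eqref{Eqn:Convexify} is $Am\,e^{-9\pi m}$, which is at most $\sigma/2$ for $m\ge m_0(p)$. Hence $\Dcx(\mu)\ge\sigma/(2A(1+L))$, which is the second bound.
\end{proof}

\section{Proof of Theorem~\ref{Thm:Calls}}\label{App:Calls}

We do not need the optimal stopping time. Instead, we let the paths continue with a probability which is a Gaussian function of their distance from the strike. The surviving paths are then normally distributed, and the comparison becomes an elementary inequality.

\begin{proof}
By Corollary~\ref{Cor:Mixture} and scaling, it suffices to consider $\mu=(1-p)\delta_1+p\,\delta_{1+h}$ with $p\in(0,1)$. We repeatedly use $\frac{d}{dv}\E[(y+W_v)^+]=\frac12g_v(y)$. In Steps 1--3 we assume $h\le4$.

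\step{1} Put $w:=x^2/2$, and choose $\sigma\in(0,1)$ with $p=\sigma e^{-(1-\sigma^2)w}$. Then
\[\frac{p\,g_{\sigma^2}(y-\sigma^2x)}{g_1(y-x)}=\exp\left(-\frac{(1-\sigma^2)y^2}{2\sigma^2}\right)\le1.\]
The construction in Lemma~\ref{Lem:Survival} therefore gives $\tau\sim\mu$ such that, conditionally on $\{\tau>1\}$, the variable $x+W_1$ has law $N(\sigma^2x,\sigma^2)$. We compute
\begin{align*}
\E\left[(x+W_\tau)^+\right]-\E\left[(x+W_1)^+\right]&=\frac{p\,J_1}{2\sqrt{2\pi}},&J_1&:=\int_0^h\frac{e^{-w\sigma^4/(\sigma^2+u)}}{\sqrt{\sigma^2+u}}\,du,\\
\E\left[(x+W_m)^+\right]-\E\left[(x+W_1)^+\right]&=\frac{p\,J_2}{2\sqrt{2\pi}},&J_2&:=\int_0^h\frac{e^{-w/(1+pu)}}{\sqrt{1+pu}}\,du.
\end{align*}
It remains to show that $J_1\ge J_2$.

\step{2} The substitution $\sqrt{\sigma^2+u}=\sigma+t$ gives
\[J_1=2\int_0^{T_1}\exp\left(-\frac{w\sigma^4}{(\sigma+t)^2}\right)dt,\qquad T_1:=\frac h{\sqrt{\sigma^2+h}+\sigma}.\]
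To bound $J_2$, note that $p\le\sigma$ and
\[\log\frac{1+\sigma u}{1+pu}=\int_p^\sigma\frac{su}{1+su}\,\frac{ds}s\le\frac{\sigma u}{1+\sigma u}(1-\sigma^2)w.\]
Using these two facts and substituting $u=u(t):=t(2+\sigma t)$, so that $\sqrt{1+\sigma u}=1+\sigma t$, we obtain
\[J_2\le2\int_0^{T_2}\exp\left(-w\,\frac{1-(1-\sigma^2)\sigma u(t)/2}{(1+\sigma t)^2}\right)dt,\qquad T_2:=\frac h{\sqrt{1+\sigma h}+1}.\]
The function $\sigma\mapsto\sqrt{\sigma^2+h}+\sigma-\sqrt{1+\sigma h}-1$ is convex. It equals $\sqrt h-2\le0$ at $\sigma=0$ and vanishes at $\sigma=1$. Hence $T_2\le T_1$.

\step{3} We compare the integrands on $[0,T_2]$, where $u(t)\le4$. With $\gamma:=\sigma^2(1+\sigma t)/(\sigma+t)$, it suffices to prove
\begin{equation}\label{Eqn:Elementary}
1-\gamma^2\ge\tfrac12(1-\sigma^2)\,\sigma u(t).
\end{equation}
If $t\ge1$, then $1+\sigma t\le\sigma+t$, so $1-\gamma^2\ge1-\sigma^4\ge2\sigma(1-\sigma^2)$. This implies \eqref{Eqn:Elementary}. If $t\le1$, write $\gamma=\sigma(1-d)$ with $d:=t(1-\sigma^2)/(\sigma+t)\in[0,1]$. Then $\gamma^2\le\sigma^2(1-d)$, and so
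\[1-\gamma^2\ge(1-\sigma^2)\left(1+\frac{\sigma^2t}{\sigma+t}\right)\ge(1-\sigma^2)\left(\sigma t+\frac{\sigma^2t^2}2\right),\]
which is again \eqref{Eqn:Elementary}. We conclude that $J_1\ge J_2$.

\step{4} Finally, let $h>4$ and $x=0$. The gain from continuing for time $h$ from a position $y$ is $\frac12\int_0^hg_u(y)\,du\le\sqrt{h/(2\pi)}$. Thus every $\tau\sim\mu$ satisfies
\[\sqrt{2\pi}\left(\E\left[W_\tau^+\right]-\E\left[W_m^+\right]\right)\le1+p\sqrt h-\sqrt{1+ph}=p\left(\sqrt h-\frac h2\right)+O(p^2).\]
The right-hand side is negative for all sufficiently small $p$.
\end{proof}

\end{document}
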